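# The exact minimax error of sparse regression for contaminated high-dimensional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A method for high-dimensional regression should be accurate on clean data and should lose as little as possible to outliers. For $s$-sparse Gaussian regression with a fraction $\varepsilon$ of arbitrary outliers, the best possible error is known to be of order $\sigma\max(r,\varepsilon)$, where $r=\sqrt{2s\log(p/s)/n}$. This article determines the constant in the regime where both terms matter, $\varepsilon/r\to a$.

The minimax error is $\sigma rV(a)$, where $V$ is the value of a variational problem free of $n$, $p$ and $s$. The upper bound holds whenever $s\to\infty$, $p/s\to\infty$ and $r\to0$. The matching lower bound holds for every $a$ if $s=p^{o(1)}$, and for all small $a$ without that restriction. For small $a$ the curve is given by an explicit formula, and $V(a)=1+(1+o(1))\,a\log(1/a)$. For every $a>0$ the squared minimax error strictly exceeds the clean value plus the squared classical bias bound. The optimal estimator is also fully efficient on clean data. We further determine exactly how much signal a variable selector must miss.

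**Key words and phrases:** sparse regression, contamination, exact minimax constant, efficiency, trimming, variable selection.

**Running title:** exact minimax robust sparse regression

## 1 Introduction

**Contaminated sparse regression, the setting.** Let $P_\beta$ be the law of $(x,y)$, where $x\sim N(0,I_p)$, $y=x'\beta+\sigma e$, and $e\sim N(0,1)$ is independent of $x$. The scale $\sigma$ is known, and $\beta$ has at most $s$ nonzero coordinates. Following Huber [7], we observe $n$ independent points from

$$P=(1-\varepsilon)P_\beta+\varepsilon Q. \tag{1}$$

The law $Q$ is arbitrary, so leverage points are allowed. Put $L=s\log(p/s)$ and $r=\sqrt{2L/n}$. All limits are taken as $n\to\infty$, under the standing assumption

$$s\to\infty,\qquad p/s\to\infty,\qquad r\to0. \tag{2}$$

**Robustness and efficiency, the state of the art.** Zuo [17] shows that one bad point breaks down most penalized regression estimators. That article asks for an estimator that is both robust and efficient, and proposes a depth trimmed alternative to the sparse least trimmed squares of [1]. It also observes that, once equivariance is given up, a constant estimator has the best breakdown point. A useful criterion must therefore charge for inaccuracy as well as for sensitivity to outliers. The minimax error under (1) does both.

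Without contamination this error is $(1+o(1))\sigma r$, by Su and Candès [16] and Guo, Ghosh, Weng and Maleki [5]. Without sampling error one is in the classical theory of maximum bias [6, 12, 13], whose two-point lower bound is $(\pi/2+o(1))\sigma\varepsilon$ for small $\varepsilon$.

When both are present, the minimax *order* is $\sigma\max(r,\varepsilon)$, by Chen, Gao and Ren [2] and Gao [4]. Recent extensions to other noise laws and adversaries, such as [10], also give orders. We know of no result that gives the constant when $\varepsilon$ and $r$ are comparable, which is where outliers begin to matter.

This leaves three questions. **(i)** What do outliers cost, and is it enough to add a bias term to the clean error? **(ii)** Must an optimally robust estimator lose efficiency on clean data? **(iii)** How much signal can outliers conceal from variable selection?

The main contribution is the exact curve $V$ that answers (i). Adding a bias term is not enough, because outliers can also keep relevant variables from being found. In this regime the answer to (ii) is no, and (iii) is answered by a second, explicit curve $H$.

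Section 2 defines and studies the two curves. Section 3 states the main theorems. Section 4 constructs the estimator, and Section 5 gives the least favorable contamination. Section 6 discusses the limits of the results. The Appendix contains all proofs.

## 2 A limit problem and its value

**Definition**

Let $(z,t,e)$ be standard normal in $\mathbb R^l\times\mathbb R\times\mathbb R$. For $g(z,t,e)\in L^2$, write $\bar g(z,e)=E_t\,g$ for the average over $t$, and $g^\circ=g-\bar g$. The $L^2$ norm is $\|\cdot\|_2$ and the Euclidean norm is $\|\cdot\|$.

A *state* is a triple $\omega=(\gamma,\rho,\alpha)\in\mathbb R^l\times[0,\infty)^2$. We call $\alpha$ its *level* and put

$$\ell_\omega=(\gamma'z+\rho t)e-\alpha .$$

States $\omega_1,\dots,\omega_k$ are *confusable* if there are $g_1,\dots,g_k\in L^2$ with

$$g_i\ge \ell_{\omega_i},\qquad \|g_i^\circ\|_2<1\quad(i\le k),\qquad E\max_i\bar g_i<0. \tag{3}$$

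The *radius* of a compact set $\Omega$ of states is defined by

$$\operatorname{rad}(\Omega)^2=\min_c\max_{\omega\in\Omega}\big(\|\gamma-c\|^2+\rho^2\big).$$

For $a>0$ define:

- $V(a)$, the supremum of the radius over all $l$ and all finite confusable families whose levels equal $a$;
- $H(a)$, the supremum of those $\rho$ for which the single state $(0,\rho,a)$ is confusable.

Set $V(0)=H(0)=1$.

Here is the meaning of (3). The vector $z$ represents predictors that have been selected, with coefficients $r\gamma$. The variable $t$ is a direction among the other predictors, carrying signal of norm $r\rho$. The contamination fraction is $r\alpha$. To first order, $1+r\ell_\omega$ is the density of the clean part of (1), and $1+rg$ is the whole density.

The first condition says that outliers only add mass. The second says that the dependence on $t$ is too weak for that direction to be found. The third says that, after $t$ is integrated out, all the states fit under one probability density.

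**A dual description**

A *test* is a tuple $(\chi_1,\dots,\chi_k)$ of nonnegative $L^2$ functions with $\sum_i\bar\chi_i=1$. For one such function put

$$D(\chi,\omega)=E[\chi\ell_\omega]-\|\chi^\circ\|_2 .$$

**Lemma 2.1**

(i) The states $\omega_1,\dots,\omega_k$ are confusable if and only if $\sum_iD(\chi_i,\omega_i)<0$ for every test.

(ii) Fix $k$, $\delta>0$ and a compact set $\mathcal S$ of states. There is a finite family $\mathcal X$ of bounded tests, satisfying $\chi_i\ge0$ and $\sum_i\bar\chi_i=1$ at every point, with the following property. If $\omega_1,\dots,\omega_k\in\mathcal S$ and $\sum_iD(\chi_i,\omega_i)\le\delta/2$ for every test in $\mathcal X$, then the states $(\gamma_i,\rho_i,\alpha_i+\delta)$ are confusable.

**The two curves**

For $\mu>0$, let $c_\mu(e)$ be the solution $c$ of $E_t(te-c)_+=\mu$. Put

$$G_\mu=\max\{te,\,c_\mu(e)\},\qquad m_\mu=EG_\mu,\qquad d_\mu=\|G_\mu^\circ\|_2 .$$

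**Theorem 2.1** The function $H$ is continuous and nondecreasing on $[0,\infty)$. The ratio $m_\mu/d_\mu$ takes every value in $(0,\infty)$, and

$$H(m_\mu/d_\mu)=1/d_\mu. \tag{4}$$

Moreover, $H(a)=1+(1+o(1))\,a\log(1/a)$ as $a\to0$, and $H(a)=o(a)$ as $a\to\infty$.

The comparison of $V$ with $H$ uses the next result.

**Lemma 2.2** There is an absolute constant $a_0>0$ such that any two confusable states with $\alpha_2\le\alpha_1\le2a_0$ satisfy

$$\|\gamma_1-\gamma_2\|^2+\rho_1^2\le H(\alpha_1)^2 .$$

**Theorem 2.2** The function $V$ is continuous and nondecreasing on $[0,\infty)$, and $V=H$ on $[0,a_0]$. For every $a>0$,

$$1+(\pi a/2)^2<V(a)^2\le H(a)^2+(\pi a/2)^2. \tag{5}$$

**Remarks 2.1**

**(i)** The function $G_\mu$ is a censored score, in the spirit of Huber's least favorable pairs [8]. The censoring point depends on $e$ because a distortion of the residual distribution alone says nothing about which variables are relevant.

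**(ii)** There are two regimes. For $a\le a_0$ a single state is least favorable, so the worst error comes entirely from missed variables. As $a\to\infty$ we have $V/H\to\infty$, and ambiguity about the selected coefficients dominates.

## 3 The exact minimax error

Throughout this section, (2) holds, $\varepsilon/r\to a\in[0,\infty)$, and $\eta>0$ is fixed. Suprema run over all $s$-sparse $\beta$ and all $Q$. "With high probability" means with probability tending to one, uniformly in $\beta$ and $Q$.

**Estimation**

**Theorem 3.1**

(i) There is an estimator, depending on $\varepsilon$, such that with high probability

$$\|\hat\beta-\beta\|\le(V(a)+\eta)\,\sigma r .$$

On uncontaminated samples, the same estimator satisfies $\|\hat\beta-\beta\|\le(1+\eta)\sigma r$ with high probability.

(ii) Suppose that $\log s/\log p\to0$, or that $a\le a_0$. Then

$$\liminf_{n\to\infty}\ \inf_{\hat\beta}\ \sup_{\beta,Q}\ \Pr\big(\|\hat\beta-\beta\|>(V(a)-\eta)\,\sigma r\big)>0 .$$

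**Variable selection**

**Theorem 3.2** There are a constant $C$ and a data-dependent set $\hat S$ with $|\hat S|\le Cs$ such that, with high probability,

$$\|\beta_{\hat S^c}\|\le(H(a)+\eta)\,\sigma r .$$

Conversely, for every constant $C$ and every selector with $|\hat S|\le Cs$,

$$\sup_{\beta,Q}\ \Pr\big(\|\beta_{\hat S^c}\|>(H(a)-\eta)\,\sigma r\big)\to1 .$$

**Unknown contamination level**

**Theorem 3.3** There is one estimator, not depending on $\varepsilon$, that attains the bound of Theorem 3.1(i) for every $a\in[0,a_0]$.

**Remarks 3.1**

**(i)** Outliers have no first-order cost exactly when their expected number is $o(\sqrt{ns\log(p/s)})$.

**(ii)** Adding the clean squared error to the squared classical bias bound gives $\sigma^2(r^2+\pi^2\varepsilon^2/4)$. By (5), this is too small for every $a>0$ covered by Theorem 3.1(ii). Since $(V(a)-1)/a\to\infty$ as $a\to0$, even the bound $(1+o(1))\sigma r+C\sigma\varepsilon$ cannot hold for all $a$, whatever the constant $C$.

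**(iii)** Theorem 3.2 is exact for every $a$ under (2) alone, and its constant is given by (4).

## 4 An estimator that selects, trims and centers

Take $\sigma=1$. Fix $\delta\in(0,1)$ and a constant $\bar a\ge1$ with $\varepsilon\le\bar a r$. Put $r_*=(1+\delta)r$ and $k=\lceil1/\delta\rceil+1$. Split the sample into blocks 0, 1 and 2, where blocks 0 and 2 each have $\lfloor\delta n/8\rfloor$ points. Let $\mathbb P_1,\mathbb P_2$ be the empirical measures of blocks 1 and 2, and write $Pf=\int f\,dP$.

**Initial fit**

Let $\tilde\beta$ be the $s$-sparse regression depth estimator computed on block 0. Theorem 3.2 of Gao [4] states the following for a sample of size $m$ from (1). If $\varepsilon^2+s\log(ep/s)/m$ is small enough, then

$$\|\tilde\beta-\beta\|^2\le C\max\{s\log(ep/s)/m,\ \varepsilon^2\}$$

with probability at least $1-\exp(-C's\log(ep/s))$, where $C,C'$ are absolute constants. Hence $\|\tilde\beta-\beta\|\le C_0r_*$ with high probability, for some $C_0=C_0(\delta,\bar a)\ge1$.

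In blocks 1 and 2, replace $y$ by $y-x'\tilde\beta$. Let $S_0$ be a set of $s$ coordinates containing the support of $\tilde\beta$.

**Constants and nets**

Apply Lemma 2.1(ii) with $l=k$ and $\mathcal S=\{\|\gamma\|\le C_0,\ \rho\le C_0,\ \alpha\le\bar a\}$. Below, $\chi$ ranges over the component functions of the tests in $\mathcal X$. Let $\Psi$ consist of the functions $\chi^\circ/\|\chi^\circ\|_2$ with $\|\chi^\circ\|_2>0$. Let $K\ge1$ bound every $\chi$ and every $|\psi|$, $\psi\in\Psi$. Choose $\nu$ and an integer $J$ so that

$$\nu=\frac{\delta}{16kK(C_0+\bar a)},\qquad \frac{J\delta}{4}>\Big(C_0+\frac{\bar a}{\nu}\Big)\sqrt J+\bar aK+1. \tag{6}$$

For each nonempty set $A$ of at most $s$ coordinates, fix a $\nu$-net $\mathcal V(A)$ of the unit vectors supported on $A$. For each $S\supset S_0$, fix a $\nu$-net $\mathcal U(S)$, in operator norm, of the $p\times k$ matrices with orthonormal columns supported on $S$. These nets can be taken of size at most $(3/\nu)^s$ and $(3/\nu)^{k|S|}$.

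**Pseudocode**

**(1) Select and trim.** Start with $S_0$ and the functions $F_0=0$, $M_0=1$. At step $j=1,\dots,J$, a *candidate* consists of a nonempty set $A$ disjoint from $S_{j-1}$ with $|A|\le s$, together with $v\in\mathcal V(A)$, $U\in\mathcal U(S_{j-1})$ and $\psi\in\Psi$. It defines

$$f(x,y)=M_{j-1}(x,y)\,\psi(U'x,v'x,y).$$

If no candidate has $\mathbb P_1f>r_*$, stop. Otherwise take the first such candidate in a fixed order, and set

$$S_j=S_{j-1}\cup A,\qquad F_j=F_{j-1}+f,\qquad M_j=\mathbf 1\{F_j\le\sqrt J/\nu\}.$$

Let $S$ and $M$ be the final set and the final trimming function.

**(2) Accept states.** Put $h_{\chi,U}(x,y)=M(x,y)\,\bar\chi(U'x,y)$. Let $\Omega$ be the set of states with $\gamma$ supported on $S$, $\|\gamma\|\le C_0$, $\rho\le C_0$ and $\alpha\le\bar a$, such that

$$\frac{(\mathbb P_2-P_0)h_{\chi,U}}{r_*}\ \ge\ D\big(\chi,(U'\gamma,\rho,\alpha)\big)-\frac{\delta}{4k}\qquad\text{for all }\chi\text{ and }U\in\mathcal U(S). \tag{7}$$

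Here $P_0$ is $P_\beta$ at $\beta=0$.

**(3) Center.** If $\Omega$ contains a state of level zero, let $\hat\gamma$ be its first component. Otherwise let $\hat\gamma$ be the center $c$ attaining the radius of the states in $\Omega$ of level $\varepsilon/r_*$. If there are none, take $\hat\gamma=0$. Return $\hat\beta=\tilde\beta+r_*\hat\gamma$.

For Theorem 3.3, take instead the first component of a state of smallest level in $\Omega$.

**Properties**

Put $\theta=(\beta-\tilde\beta)/r_*$, and call $(\theta_S,\|\theta_{S^c}\|,\varepsilon/r_*)$ the *true state*.

**Theorem 4.1** The following hold with high probability, uniformly over $\varepsilon\le\bar ar$.

(i) Step (1) stops after fewer than $J$ selections.

(ii) The true state belongs to $\Omega$.

(iii) For all $\omega_1,\dots,\omega_k\in\Omega$ and $U\in\mathcal U(S)$, the states $(U'\gamma_i,\rho_i,\alpha_i+\delta)$ are confusable.

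**Remarks 4.1**

**(i)** Without trimming, the same outliers could make arbitrarily many groups of variables look significant. Here an observation is discarded once it has supplied too much evidence in total. Its contribution to $J$ selections is then $O(\sqrt J)$, which forces the search to stop.

**(ii)** The plan of filtering, passing to a small subspace and taking the center of an enclosing ball comes from Diakonikolas et al. [3], who treat a Gaussian mean with negligible sampling error. In our regime the selection must work at the exact noise threshold while repeatedly reusing almost the whole sample.

## 5 Least favorable contamination

Again take $\sigma=1$, and let $\varepsilon/r\to a$. Fix confusable states $(\gamma_i,\rho_i,a)$, $i\le k$, with $\gamma_i\in\mathbb R^l$. If $a=0$, use instead a single state $(0,\rho,0)$ with $\rho<1$.

Let $B$ be a uniformly random subset of size $s-l$ of the last $p-l$ coordinates, and let $v_B=\mathbf 1_B/\sqrt{|B|}$. Place $\gamma_i$ on the first $l$ coordinates and put $\beta_{i,B}=r(\gamma_i+\rho_iv_B)$. This vector is $s$-sparse.

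**Lemma 5.1** For large $n$ there are laws $P_{i,B}$ of the form (1), with parameter $\beta_{i,B}$, and a law $P_*$ not depending on $i$, such that the following holds. Fix $i$, draw $B$, and then draw the sample from $P_{i,B}$.

(i) For every data-dependent unit vector $w$, $E(w'v_B)^2\to0$, uniformly in the choice of $w$.

(ii) If $\log s/\log p\to0$, the marginal law of the sample is within $o(1)$ of $P_*^{\,n}$ in total variation.

**Remarks 5.1** For clean data, statements of this kind appear in work on the detection boundary [9] and on the all-or-nothing phenomenon [15]. Like those works, our proof truncates a mixture likelihood ratio. Here the dependence on the hidden direction is nonlinear, and it is controlled by hypercontractivity.

## 6 Concluding discussions

When contamination and sampling error are of the same order, the minimax error of sparse regression is governed by the curve $V$. It can be attained with no loss of efficiency on clean data.

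**Scope.** The design is standard Gaussian, $\sigma$ and $s$ are known, and the outliers are independent draws. An adversary who first inspects the clean sample is not covered. The estimator searches over supports and is not a polynomial-time method. It provides a benchmark against which practical penalized estimators can be measured.

**Possible further work.** (a) If $s$ is a fixed power of $p$ and $a>a_0$, our proofs place the minimax constant between $H(a)$ and $V(a)$ but do not determine it. (b) Beyond $a_0$ we have the variational formula and (5), but no closed form. In particular, we do not know whether two states always suffice in the definition of $V$.

## Appendix: proofs of main results

We use the following direct consequences of (3).

- Subfamilies of a confusable family are confusable.
- Raising levels preserves confusability.
- Multiplying all states by $c\in(0,1]$ preserves confusability.
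- Every member of a confusable family has $\rho\le H(\alpha)$. To see this, average its function $g$ over $z$.

It follows that $V$ and $H$ are nondecreasing on $(0,\infty)$, while $V(a)/a$ and $H(a)/a$ are nonincreasing. Once they are shown to be finite, both are therefore continuous on $(0,\infty)$. The choice $g=\rho te-a$ with $\rho<1$ gives $H\ge1$. We write $[u]_c=\max(-c,\min(u,c))$.

**Proof of Lemma 2.1**

(i) If (3) holds, then every test satisfies

$$\sum_iE\chi_i\ell_{\omega_i}\le\sum_iE\bar\chi_i\bar g_i+\sum_iE\chi_i^\circ g_i^\circ\le E\max_i\bar g_i+\sum_i\|\chi_i^\circ\|_2<\sum_i\|\chi_i^\circ\|_2 .$$

Conversely, suppose the states are not confusable. In $(L^2)^k$, let $\mathcal C$ be the set defined by the two strict conditions in (3), and let $\mathcal D=\{g:g_i\ge\ell_{\omega_i}\text{ for all }i\}$. These sets are nonempty, convex and disjoint, and $\mathcal C$ is open. By the Hahn–Banach theorem, some nonzero $(\chi_i)$ satisfies

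$$\sum_iE\chi_ig_i\le\sum_iE\chi_i\tilde g_i\qquad(g\in\mathcal C,\ \tilde g\in\mathcal D).$$

The right side is bounded below on $\mathcal D$, so $\chi_i\ge0$. Adding one mean-zero function of $(z,e)$ to all the $g_i$ preserves $\mathcal C$, so $\sum_i\bar\chi_i$ is constant. The constant is positive, and we normalize it to one.

Now take $\tilde g_i=\ell_{\omega_i}$ and $g_i=c\,\chi_i^\circ/\|\chi_i^\circ\|_2-c'$, with $0/0=0$. Letting $c\uparrow1$ and $c'\downarrow0$ gives $\sum_iD(\chi_i,\omega_i)\ge0$.

(ii) Confusability is an open condition, since $g_i+\ell_{\tilde\omega_i}-\ell_{\omega_i}$ satisfies (3) for $\tilde\omega_i$ near $\omega_i$. Hence the tuples in $\mathcal S^k$ that are not confusable after their levels are raised by $\delta$ form a compact set. For each such tuple, part (i) and $\sum_iE\chi_i=1$ give a test with $\sum_iD(\chi_i,\omega_i)\ge\delta$.

Replace $\chi_i$ by $\min(\chi_i,N)+\bar\chi_i-E_t\min(\chi_i,N)$. This gives a bounded test, which converges to the original in $L^2$ as $N\to\infty$. For large $N$ the sum exceeds $\delta/2$ on a neighborhood of the tuple. A finite subcover gives $\mathcal X$. Finally, choose bounded nonnegative Borel versions, and put $\chi_i=1/k$ on the null set of $(z,e)$ where $\sum_i\bar\chi_i\ne1$. ∎

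**Proof of Theorem 2.1**

The function $c_\mu(e)$ is continuous and decreasing in $\mu$. It satisfies $-\mu\le c_\mu(e)\le e^2/(4\mu)$, because $(u-c)_+\ge u-c$, and $(u-c)_+\le u^2/(4c)$ for $c>0$. Thus $m_\mu$ and $d_\mu$ are continuous and positive. Also $d_\mu\le1$, since for fixed $e$ the function $G_\mu$ is 1-Lipschitz in $te$.

As $\mu\to\infty$, $G_\mu\downarrow te$, so $m_\mu\to0$ and $d_\mu\to1$. As $\mu\to0$, $c_\mu(e)\uparrow\infty$ for $e\ne0$. Then $m_\mu\to\infty$, and $G_\mu^\circ=(te-c_\mu)_+-\mu\to0$ in $L^2$. So $m_\mu/d_\mu$ takes every positive value.

Let $a=m_\mu/d_\mu$ and $\rho<1/d_\mu$. Then $g=\rho G_\mu-a$ satisfies (3), so $H(a)\ge1/d_\mu$. For the reverse inequality use the one-component test

$$\chi^\mu=(te-c_\mu)_+/\mu=1+G_\mu^\circ/\mu .$$

Wherever $\chi^\mu>0$ we have $G_\mu=te$. Hence $E[\chi^\mu te]=E[\chi^\mu G_\mu]=m_\mu+d_\mu^2/\mu$, and

$$D\big(\chi^\mu,(\gamma,\rho,\alpha)\big)=\rho\,(m_\mu+d_\mu^2/\mu)-\alpha-d_\mu/\mu. \tag{8}$$

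By Lemma 2.1(i), $H(a)\le(a+d_\mu/\mu)/(m_\mu+d_\mu^2/\mu)$ for all $a,\mu>0$. At $a=m_\mu/d_\mu$ this proves (4). It also gives $\limsup_{a\to\infty}H(a)/a\le1/m_\mu$ for every $\mu$, so $H(a)=o(a)$.

For the expansion at zero, recall that $\log\Pr(te>c)\sim-c$ as $c\to\infty$. Fix $\eta\in(0,1)$.

Choose $c$ so that $\kappa:=E(te-c)_+=(1-\eta)a$. Then $c\sim\log(1/a)$. We have $E\max(te,-c)=\kappa$ and $E\max(te,-c)^2\le1-2c\kappa$. For small $a$, the function $g=\rho\max(te,-c)-a$ therefore satisfies (3) with $\rho=1+c\kappa$. This gives $H(a)\ge1+(1-\eta-o(1))\,a\log(1/a)$.

In the other direction, the test $1+[te]_c/c$ gives

$$H(a)\le\frac{1+ca}{1-E[(te)^2;\,|te|>c]} .$$

With $c=(1+\eta)\log(1/a)$ the denominator is $1-o(a)$. Letting $\eta\downarrow0$ proves the expansion, and with it continuity at zero. ∎

**Proof of Lemma 2.2**

Put $\Delta=\|\gamma_1-\gamma_2\|$. We may assume $\Delta>0$. Let $\zeta=(\gamma_2-\gamma_1)'z/\Delta$. Since $\bar g_i\ge\gamma_i'ze-\alpha_1$ for both $i$, (3) gives $\alpha_1>\Delta E(\zeta e)_+=\Delta/\pi$.

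Choose $\mu$ with $m_\mu/d_\mu=\alpha_1$. If $a_0$ is small, then $\Delta\le1$, $\mu\ge1$, $\rho_1\le2$ and $m_\mu+d_\mu^2/\mu\le2$. In this proof, $c$ and $C$ are positive absolute constants.

Let $\tau=\Delta^{1/4}$. Define $\tilde\chi=\chi^\mu$ on $\{|e|>\tau\}$, and $\tilde\chi=1+[te/\mu]_{1/2}$ on $\{|e|\le\tau\}$. Then $E_t\tilde\chi=1$.

On $\{|e|\le\tau\}$, compare both functions with $\chi^+=(1+te/\mu)_+$. Since $c_\mu\ge-\mu$, we have $0\le\chi^+-\chi^\mu\le1+|t|$ there, and

$$E_t(\chi^+-\chi^\mu)=E_t(1+te/\mu)_-\le C\exp(-c/\tau^2).$$

Also $\chi^+=\tilde\chi$ there unless $|t|>1/(2\tau)$. By the Cauchy–Schwarz inequality,

$$\|\tilde\chi-\chi^\mu\|_2\le C\exp(-c/\tau^2)\le C\Delta^2 .$$

Put $\chi_2=\frac12\mathbf 1\{|e|\le\tau,\ \zeta e>0\}$ and $\chi_1=\tilde\chi-\chi_2$. This is a test, and $\chi_2^\circ=0$. Lemma 2.1(i), together with $\alpha_2\le\alpha_1$, gives

$$0>D(\tilde\chi,\omega_1)+E\chi_2(\ell_{\omega_2}-\ell_{\omega_1})\ \ge\ D(\chi^\mu,\omega_1)-C\Delta^2+c\Delta\tau^2 .$$

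By (4) and (8), $D(\chi^\mu,\omega_1)=(\rho_1-H(\alpha_1))(m_\mu+d_\mu^2/\mu)$. Therefore

$$2\big(H(\alpha_1)-\rho_1\big)\ge c\Delta^{3/2}-C\Delta^2\ge2\Delta^2$$

when $a_0$ is small enough, because $\Delta<2\pi a_0$. Since $H\ge1$, it follows that $H(\alpha_1)^2-\rho_1^2\ge\Delta^2$. ∎

**Proof of Theorem 2.2**

Clearly $V\ge H$. For $0<a\le a_0$, take any one of the $\gamma_i$ as the center. Lemma 2.2 then gives $V(a)\le H(a)$.

For the upper bound in (5), we use Linhart's theorem [11] that a segment has the least mean width among compact convex sets of given circumradius. In Gaussian form, it says that $E\max_i\gamma_i'z\ge R\sqrt{2/\pi}$ when the $\gamma_i$ have circumradius $R$. For a confusable family of level $a$, this gives

$$a>E\max_i\gamma_i'ze=E|e|\cdot E\max_i\gamma_i'z\ge2R/\pi .$$

Each $\rho_i$ is at most $H(a)$, so the upper bound follows. Thus $V$ is finite, and hence continuous.

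For the lower bound take $l=1$, $b=\pi a/2$ and $\psi=[te]_{b|ze|}$. The number $\kappa=\|te-\psi\mathbf 1\{ze<0\}\|_2$ lies in $[2^{-1/2},1)$. Put $\rho=1/\kappa$. For $0<c<1$ consider the states $\omega_\pm=(\pm cb,c\rho,a)$ and the functions

$$g_\pm=c\Big(b|ze|+\rho\big(te-\psi\mathbf 1\{\pm ze<0\}\big)\Big)-a .$$

Then $g_\pm-\ell_{\omega_\pm}=c\,(2b|ze|-\rho\psi)\mathbf 1\{\pm ze<0\}\ge0$. Also $\|g_\pm^\circ\|_2=c$ and $E\max(\bar g_+,\bar g_-)=ca-a<0$. Letting $c\uparrow1$ gives $V(a)^2\ge b^2+\rho^2>b^2+1$. ∎

**Proof of Theorem 4.1**

Condition on block 0 and assume $\|\theta\|\le C_0$. The remaining points have law $P=(1-\varepsilon)P_{r_*\theta}+\varepsilon Q$, with a new $Q$. Constants in $O(\cdot)$ depend only on $\delta$ and $\bar a$.

We use two standard facts. First, Taylor's formula for the normal density in $L^1$ gives, for uniformly bounded $f$,

$$P_{r_*\theta}f=P_0f+r_*P_0[f\cdot\theta'x\,y]+O(r^2). \tag{9}$$

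In particular, $P_{r_*\theta}$ and $P$ are within $O(r)$ of $P_0$ in total variation.

Second, consider $N$ uniformly bounded functions of variance at most $\varsigma^2$, and a sample of size $m$. By Bernstein's inequality, with probability at least $1-2\exp(-s)$, all their sample means differ from their expectations by at most

$$\sqrt{2\varsigma^2(\log N+s)/m}+O\big((\log N+s)/m\big). \tag{10}$$

Note that $s=o(L)$, so $\sqrt{s/n}=o(r)$.

**(i)** Fix any deterministic sequence of candidates. Under $P_0$, the $j$th increment of $F$ has conditional mean zero given $(x_{S_{j-1}},y)$, and its second moment is at most one. Hence $P_0F_j=0$ and $P_0F_j^2\le j$. At any given point, $F_j$ stops changing once it exceeds $\sqrt J/\nu$. Consequently,

$$P_0(M_j=0)\le\nu^2,\qquad F_j\le\sqrt J/\nu+K\ \text{ everywhere}. \tag{11}$$

By (9), (11) and the Cauchy–Schwarz inequality,

$$PF_J\le r_*\big\{C_0\sqrt J+\bar a(\sqrt J/\nu+K)\big\}+O(r^2),\qquad PF_J^2\le J+o(1).$$

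Each step has at most $\exp(L+s)$ choices of $A$ and $\exp(O(s))$ choices of the other ingredients. So there are at most $\exp(JL+O(s))$ sequences. The size $n_1$ of block 1 is at least $(1-\delta/4)n$, which gives $\sqrt{2L/n_1}\le(1-\delta/4)r_*$. By (10), simultaneously for all sequences,

$$\mathbb P_1F_J\le PF_J+(1-\delta/4+o(1))Jr_* .$$

By (6), the right side is below $Jr_*$ for large $n$. But $J$ selections would give $\mathbb P_1F_J>Jr_*$. This proves (i).

**(ii)** Write the true state as $(\gamma,\rho,\alpha)$. For each nonempty $A\subset\operatorname{supp}(\beta)\setminus S_0$, fix $v^A\in\mathcal V(A)$ within $\nu$ of $\theta_A/\|\theta_A\|$. Let $\hat A=\operatorname{supp}(\beta)\setminus S$, so that $\rho=\|\theta_{\hat A}\|$.

*Selection does not bias the missed direction.* Suppose $\hat A\neq\emptyset$. We claim that, with high probability,

$$\mathbb P_1f=Pf+o(r)\quad\text{for all }f=M\chi^\circ\big(U'x,(v^{\hat A})'x,y\big),\ \ U\in\mathcal U(S). \tag{12}$$

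Consider first a deterministic function $f$ of this form, with a set $A$ in place of $\hat A$. There are $\exp(O(L))$ such pairs $(f,A)$. Let $\tilde f$ be the conditional expectation of $f$ given $(x_{A^c},y)$ under $P_{r_*\theta}$. Let $I$ be the latent indicator that an observation is an outlier. Decompose

$$f=\big\{If+(1-I)\tilde f\big\}+(1-I)(f-\tilde f). \tag{13}$$

Under $P_0$, the function $f$ has conditional mean zero given $(x_{A^c},y)$. Hence

$$P_{r_*\theta}|\tilde f|=P_{r_*\theta}[f\operatorname{sign}\tilde f]=P_0[f\operatorname{sign}\tilde f]+O(r)=O(r).$$

The term in braces in (13) is therefore bounded, has mean $Pf$, and has second moment $O(r)$. By (10), its sample mean is $Pf+O(r^{3/2})$ for all pairs $(f,A)$ at once.

For the last term in (13), fix $A\subset\operatorname{supp}(\beta)\setminus S_0$. Run step (1) again, now forbidding candidates whose sets meet $A$, and call the output $(S^A,M^A)$. This output depends on block 1 only through the values of $(x_{A^c},y)$. If the original run ends with $S\cap A=\emptyset$, the two runs coincide. Indeed, each candidate chosen originally is still allowed and is still the first successful one.

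Condition on all the values of $(I,x_{A^c},y)$ in block 1. For $f$ built from $M^A$, $v^A$ and $U\in\mathcal U(S^A)$, the variables $(1-I)(f-\tilde f)$ are then independent, bounded and centered. There are at most $2^s$ sets $A$, and $\exp(O(s))$ pairs $(\chi,U)$ for each. Hoeffding's inequality and a union bound show that all these sample means are $O(\sqrt{s/n})=o(r)$ with high probability. Taking $A=\hat A$ proves (12).

*The acceptance inequality.* Fix $\chi$ and $U$, and write $h=h_{\chi,U}$. Block 2 is independent of $(S,M)$, and there are $\exp(O(s))$ such functions $h$. By (10), $\mathbb P_2h=Ph+o(r)$ for all of them.

Suppose $\hat A\ne\emptyset$ and $\|\chi^\circ\|_2>0$, and let $f$ be as in (12). Since step (1) stopped, $\mathbb P_1f\le r_*\|\chi^\circ\|_2$. So $Pf\le r_*\|\chi^\circ\|_2+o(r)$.

The function $h+f=M\chi$ is nonnegative everywhere, so $P(h+f)\ge(1-\varepsilon)P_{r_*\theta}(M\chi)$. Using (9) and $P_0f=0$, we obtain

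$$\frac{(P-P_0)h}{r_*}\ \ge\ P_0\big[M\chi\cdot(\theta'x\,y-\alpha)\big]-\|\chi^\circ\|_2-o(1).$$

By (11), deleting the factor $M$ changes the right side by at most $K\nu(C_0+\bar a)$. Under $P_0$, the part of $x$ orthogonal to $U$ and $v^{\hat A}$ is centered and independent of the arguments of $\chi$. After the deletion, the right side therefore equals

$$E\big[\chi\cdot\big((U'\gamma)'ze+(\theta'v^{\hat A})\,te-\alpha\big)\big]-\|\chi^\circ\|_2-o(1).$$

Replacing $\theta'v^{\hat A}$ by $\rho$ costs at most $K\nu C_0$. By (6), the two changes total at most $\delta/(8k)$. So (7) holds for large $n$.

If $\hat A=\emptyset$ or $\|\chi^\circ\|_2=0$, apply the same computation directly to $h=M\bar\chi\ge0$. In these cases $\rho E[\chi te]=0$, and (7) follows again.

**(iii)** Take a test $(\chi_1,\dots,\chi_k)\in\mathcal X$, and add the inequalities (7) for the pairs $(\chi_i,\omega_i)$. Since $\sum_ih_{\chi_i,U}=M$,

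$$\sum_iD\big(\chi_i,(U'\gamma_i,\rho_i,\alpha_i)\big)\le\frac\delta4+\frac{(\mathbb P_2-P_0)M}{r_*}.$$

By (9), (10) and (11), the last term is at most $C_0\nu+\bar a\nu^2+o(1)<\delta/4$. Now apply Lemma 2.1(ii). ∎

**Proof of the upper bounds in Theorems 3.1–3.3**

Take $\bar a=\max(a,a_0)+1$, and work on the event of Theorem 4.1. Let $\omega_1=(\gamma_1,\rho_1,\alpha_1)$ be the true state, so $\alpha_1\le\varepsilon/r$. Then

$$\|\hat\beta-\beta\|^2=r_*^2\big(\|\hat\gamma-\gamma_1\|^2+\rho_1^2\big),\qquad\|\beta_{S^c}\|=r_*\rho_1 .$$

Given at most $k$ accepted states, choose an orthonormal $k$-frame $U_0$ supported on $S$ whose span contains their first components. Then choose $U\in\mathcal U(S)$ within $\nu$ of $U_0$. The map $U_0'$ is an isometry on that span, and replacing it by $U'$ moves each point by at most $\nu C_0\le\delta/2$. We always apply Theorem 4.1(iii) with such a $U$, repeating states if there are fewer than $k$.

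*Selection.* Applied to the true state, Theorem 4.1(iii) gives $\rho_1\le H(\alpha_1+\delta)$. Also $|S|\le(J+1)s$. For small $\delta$ this proves the first part of Theorem 3.2.

*Estimation when a state $\omega_2$ of level zero is accepted.* Here $\hat\gamma=\gamma_2$. Put $\Delta=\|U'(\gamma_1-\gamma_2)\|$. The first and third conditions in (3) give $E(\Delta\zeta e-\alpha_1)_+<\delta$, where $\zeta$ is standard normal and independent of $e$.

The function $\Delta\mapsto E(\Delta\zeta e-\bar a)_+$ is increasing and positive on $(0,\infty)$. So $\Delta\le\Delta_\delta$, where $\Delta_\delta\to0$ as $\delta\to0$. Therefore

$$\|\hat\beta-\beta\|\le r_*\big(H(\alpha_1+\delta)+\Delta_\delta+\delta\big).$$

On clean data the true state has level zero, so this case applies with $\alpha_1=0$.

*Estimation otherwise.* Let $\Omega_1$ be the set of accepted states of level $\alpha_1$. It is compact and contains the true state, so the error is at most $r_*\operatorname{rad}(\Omega_1)$. By the minimax theorem,

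$$\operatorname{rad}(\Omega_1)^2=\max_\lambda E_\lambda\big(\|\gamma-E_\lambda\gamma\|^2+\rho^2\big),$$

where $\lambda$ runs over probability measures on $\Omega_1$.

As in Maurey's sampling argument, draw $k$ states independently from a maximizer. The same expression, evaluated at their empirical measure, has mean at least $(1-1/k)\operatorname{rad}(\Omega_1)^2$. So some $k$ accepted states have at least this squared radius. Theorem 4.1(iii) now gives

$$\sqrt{1-1/k}\ \operatorname{rad}(\Omega_1)\le V(\alpha_1+\delta)+\delta .$$

Since $H\le V$ and both are continuous, the two cases prove Theorem 3.1(i) for small $\delta$.

*Unknown level.* Let $a\le a_0$ and $\delta<a_0$, and let $\omega_2$ be an accepted state of smallest level. Then $\alpha_2+\delta\le\alpha_1+\delta\le2a_0$ for large $n$. Theorem 4.1(iii) and Lemma 2.2 bound the error by $r_*(H(\alpha_1+\delta)+\delta)$. As $H$ is uniformly continuous on $[0,2a_0]$, one choice of $\delta$ serves for all such $a$. This proves Theorem 3.3. ∎

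**Proof of Lemma 5.1**

*Construction.* Take $g_i$ as in (3), and put $q_i=g_i-\ell_{\omega_i}\ge0$. The strict inequalities in (3) survive truncation of $q_i$ at a high level, so we may assume that the $q_i$ are bounded. For $a=0$ take $q_1=0$ and $g_1=\rho te$.

Identify $e$ with $y$. Put $u_i=\gamma_i'z+\rho_it$ and

$$p_i=\exp\big(ru_iy-r^2u_i^2/2\big),\qquad\varphi_i=(1-\varepsilon)p_i+rq_i .$$

Then $\varphi_i=1+rg_i+o(r)$ in $L^q$ for every finite $q$. For $a>0$, the last condition in (3) gives $E\max_i\bar\varphi_i\le1$ for large $n$. For $a=0$ this inequality is immediate. Define

$$f_*=\max_i\bar\varphi_i+1-E\max_i\bar\varphi_i,\qquad f_i=f_*+\varphi_i^\circ .$$

These are probability densities, with $\bar f_i=f_*$ and $f_i\ge\varphi_i\ge(1-\varepsilon)p_i$.

Let $z$ be the first $l$ coordinates of $x$. Let $P_{i,B}$ and $P_*$ have densities $f_i(z,v_B'x,y)$ and $f_*(z,y)$ with respect to $P_0$. Then $P_{i,B}\ge(1-\varepsilon)P_{\beta_{i,B}}$, so $P_{i,B}$ has the form (1).

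Fix $i$, and put $\xi=\varphi_i^\circ/f_*\ge-1$ and $\kappa=\|g_i^\circ\|_2^2<1$. We have $f_*\to1$ in probability. Since $f_*\ge(1-\varepsilon)\bar p_1$, the function $1/f_*$ is bounded in each $L^q$ for large $n$. Writing $E_*$ for expectation under $P_*$, we get

$$\bar\xi=0,\qquad E_*\xi^2=(\kappa+o(1))r^2,\qquad E_*\xi^4=O(r^4). \tag{14}$$

*Likelihood ratios of subsets.* Let $A\subset B$, $j=|A|$ and $w_j=j/(s-l)$. Put

$$\xi_A=E_*\big[\xi(z,v_B'x,y)\mid z,y,x_A\big],$$

and let $\Lambda_A$ be the product of $1+\xi_A$ over the sample.

The function $\xi_A$ is obtained from $\xi$ by applying, in the variable $t$, the Gaussian noise operator $T_c$ with correlation $c=\sqrt{w_j}$. On mean-zero functions, $T_c$ has $L^2$ norm $c$. Nelson's inequality [14] states that $\|T_{1/\sqrt3}\,g\|_4\le\|g\|_2$. Applying these facts conditionally on $(z,y)$ gives

$$E_*\xi_A^2\le w_jE_*\xi^2,\qquad E_*\xi_A^4\le9w_j^2E_*\xi^4 .$$

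For $w_j>1/3$ the second bound follows from Jensen's inequality instead. In particular, $E_*|\xi_A|^3=O(w_jr^3)$.

Choose $\lambda\in(0,1)$ and $\kappa'$ with $(1+\lambda)\kappa<\kappa'<1$. For $u\ge-1$,

$$(1+u)^{1+\lambda}\le1+(1+\lambda)u+\tfrac12\lambda(1+\lambda)u^2+C|u|^3 .$$

Use this together with (14) and $nr^2/2=s\log(p/s)$. When the sample is drawn from $P_{i,B}$, we obtain, uniformly in $j$,

$$E\Lambda_A^\lambda=\big(E_*(1+\xi_A)^{1+\lambda}\big)^n\le(p/s)^{j\lambda(1+\lambda)(\kappa+o(1))}.$$

By Markov's inequality, there is $c\in(0,1-\kappa']$ such that, for large $n$,

$$\Pr\big(\Lambda_A>(p/s)^{\kappa'j}\big)\le(s/p)^{cj}. \tag{15}$$

*The mixture.* Let $\Lambda$ be the average of $\Lambda_{\tilde B}$ over all possible sets $\tilde B$. It is the density of the marginal law of the sample with respect to $P_*^{\,n}$. For an integer $j_0\ge1$, let $\Lambda^+$ be the part of this average coming from sets with $|\tilde B\cap B|\ge j_0$. Let $\mathcal G$ be the event that $\Lambda_A\le(p/s)^{\kappa'|A|}$ for all $A\subset B$ with $|A|\ge j_0$.

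Given $B$, the columns of the design outside $B$ and the first $l$ coordinates are independent standard normal. Hence the conditional mean of $\Lambda_{\tilde B}$, given $B$ and the sample values of $(z,y,x_B)$, equals $\Lambda_{\tilde B\cap B}$. The fraction of sets $\tilde B$ with $|\tilde B\cap B|=j$ is at most $\binom sj(s/p)^j$. Together with (15), this shows that both $\Pr(\mathcal G^c)$ and $E[\Lambda^+\mathbf 1_{\mathcal G}]$ are at most

$$\sum_{j\ge j_0}\binom sj(s/p)^{cj}\le\sum_{j\ge j_0}\Big(\frac{3s}{j_0}\,(s/p)^c\Big)^j. \tag{16}$$

(i) Take $j_0=\lceil\eta s\rceil$ for any fixed $\eta>0$. Then (16) tends to zero, so $\Lambda^+\to0$ in probability. Since $E[1/\Lambda]\le1$, also $\Lambda^+/\Lambda\to0$ in probability.

This ratio is the probability that a fresh draw $\tilde B$ from the posterior meets $B$ in at least $j_0$ points. As $\eta$ is arbitrary, $E(v_B'v_{\tilde B})^2\to0$. Let $W$ be the posterior mean of $v_Bv_B'$. Given the data, $B$ and $\tilde B$ are independent draws from the posterior, so

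$$E(w'v_B)^2=E[w'Ww]\le\big(E\operatorname{tr}W^2\big)^{1/2}=\big(E(v_B'v_{\tilde B})^2\big)^{1/2}\to0 .$$

(ii) If $\log s/\log p\to0$, then (16) tends to zero even for $j_0=1$. The sets disjoint from $B$ contribute at most one to $E\Lambda$. Hence $E[\Lambda\mathbf 1_{\mathcal G}]\le1+o(1)$, and

$$0\le E\big[(\Lambda+1/\Lambda-2)\mathbf 1_{\mathcal G}\big]\le o(1).$$

So $\Lambda\to1$ in probability. The total variation distance in question equals $E(1-1/\Lambda)_+$, which tends to zero. ∎

**Proof of the lower bounds in Theorems 3.1 and 3.2**

Use the laws of Lemma 5.1. For any estimator, let $c$ be the first $l$ coordinates of $\hat\beta/r$, and let $w$ be a unit vector in the direction of its remaining part. By Lemma 5.1(i),

$$\frac{\|\hat\beta-\beta_{i,B}\|^2}{r^2}\ge\|c-\gamma_i\|^2+\rho_i^2\big(1-(w'v_B)^2\big)=\|c-\gamma_i\|^2+\rho_i^2-o_P(1). \tag{17}$$

First take a single state with $\rho>H(a)-\eta$. By (17), the error exceeds $(H(a)-\eta)r$ with probability tending to one. Since $V=H$ on $[0,a_0]$, this proves Theorem 3.1(ii) for $a\le a_0$.

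For a nonempty selector with $|\hat S|\le Cs$, apply Lemma 5.1(i) to $w=\mathbf 1_{\hat S}/\sqrt{|\hat S|}$. It gives

$$|\hat S\cap B|/|B|=w'v_B\sqrt{|\hat S|/|B|}\to0$$

in probability. Thus $\|\beta_{\hat S^c}\|\ge(\rho-o_P(1))r$, which also holds when $\hat S$ is empty. This completes Theorem 3.2.

Finally, let $a>0$ and $\log s/\log p\to0$. Take $k$ confusable states of level $a$ with radius $R>V(a)-\eta$. For every value of $c$, some $i$ satisfies $\|c-\gamma_i\|^2+\rho_i^2\ge R^2$. So for at least one $i$, this event has $P_*^{\,n}$-probability at least $1/k$. By Lemma 5.1(ii), its probability under the $i$th mixture is at least $1/k-o(1)$. With (17), this proves Theorem 3.1(ii). ∎
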